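# A square-root barrier for averaging over amplitude-limited Gaussian links, with matching algorithms for geometric networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of rounds needed to average $n$ numbers held at the nodes of a known graph, when each link is a Gaussian channel with inputs in $[-1,1]$ and noise variance $\sigma^2\ge 1$. Cut-set and percolation bounds allow a node with $\Delta$ links to work $\Delta$ times faster than a node with one. We prove that at high accuracy the gain is at most of order $\sqrt\Delta$. On every graph of maximum degree $\Delta$, every algorithm that runs for $T\le\sigma^2$ rounds has worst-case mean-squared error at least $c\,n^{-2}\exp(-C\Delta T^2/\sigma^4)$. Until $T$ is about $\sigma^2/\sqrt\Delta$, the error cannot decay faster than $1/T$, up to logarithmic terms. We give matching algorithms for a class of graphs that includes cycles, grids, complete graphs and, with high probability, random geometric graphs whose radius exceeds a constant multiple of the connectivity radius. On these graphs the optimal time is determined up to a factor polylogarithmic in $n$, for all $\sigma\ge1$ and all mean-squared errors $\delta\le1/32$. As a consequence, every nonconstant symmetric Boolean function takes $\widetilde\Theta(1+\sigma^2/\sqrt n)$ rounds on the complete graph.

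## I. Introduction

In network-constrained averaging, every node of a graph holds a number, and all nodes must estimate the mean by exchanging messages along edges. The problem is a basic step in distributed estimation and optimization. With noisy links, much of the literature analyzes damped linear updates [2], [3]. Noorshams and Wainwright [1] asked for the best possible *network scaling* over Gaussian links. For cycles, grids and random geometric graphs, they gave an algorithm whose running time is nearly proportional to the diameter. That dependence is optimal when the noise level and the accuracy are fixed. It leaves open how the optimal time depends jointly on the graph, the noise and the accuracy.

For sparse graphs, coding largely settles this question. Each link can be made reliable separately, and little is lost by doing so [4]. The difficult case is a dense network of weak links. There a single link may be unable to deliver one bit during the whole computation, while the links at a node can together deliver many. The issue is how much of this combined capacity an algorithm can use.

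The general lower bounds do not answer this. Cut-set bounds [6], [7] see only the total capacity of a cut. Bounds based on strong data processing and percolation [7]–[9] replace each link by an erasure link. Both permit the full gain. Results on network equivalence [11] and network error exponents [12] let the block length grow on a fixed network, so they do not cover this regime. At constant noise, finer arguments give logarithmic or doubly logarithmic penalties [13]–[15], and some dense networks incur only a constant penalty [5]. Polynomial lower bounds are known for noisy anonymous random meetings [16], but they use the fact that a receiver does not know whom it hears.

The main contribution of this paper is a lower bound that exceeds the cut-set and percolation bounds by a polynomial factor. It holds on every graph with amplitude-limited links, and it allows arbitrary nonlinear, interactive and randomized algorithms that know the graph.

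The mechanism is as follows. Let $\rho=T/\sigma^2\le1$ be the total signal-to-noise ratio of a link over $T$ rounds. A relay hears $\Delta$ links and can pass on about $\Delta\rho$ nats. It can therefore spend about $\rho$ nats describing a typical incoming signal. That signal is mostly noise, and only a fraction $\rho$ of the description concerns the sender. Summing over relays, a typical node's private input affects the rest of the network by $\Delta\rho^2$ nats, although its links carry $\Delta\rho$. We prove that interaction cannot avoid this loss. We also prove that it forces a long period in which the error decays only like $1/T$. A two-phase algorithm matches both bounds on geometric networks, up to logarithmic factors.

The proofs draw on several known ideas:

- the product structure of blackboard protocols [20];
- bounds on sensitivity in terms of mutual information [18], and the related level-one inequality [19];
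- the square-root score of Weiss and Weinstein [21].

They do not apply directly to a network, because every node is both a source and a relay, and its transmissions reveal its input. The main new step is an exact simulation of the network by a blackboard that hides the inputs and keeps the product structure.

Section II formulates the problem. Section III states the results and describes the algorithm. Section IV proves the lower bounds on the error, and Section V derives the bounds on the running time. Section VI discusses open questions.

**Notation.** The letters $c,C$ denote positive universal constants that may change from line to line. Logarithms are natural unless a base is shown. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log n$, but no factors depending on $\sigma$ or $\delta$. We write $\mathrm{KL}$ for relative entropy, $|\cdot|$ for the Euclidean norm of a vector, $\|\cdot\|$ for the operator norm, and $S+u$ for $S\cup\{u\}$.

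## II. Background and problem set-up

### A. Network-constrained averaging

Let $G$ be a connected simple graph with $n\ge2$ nodes, maximum degree $\Delta$ and diameter $D$. Node $u$ holds $\theta_u\in[0,1]$, and the target is $\bar\theta=\frac1n\sum_u\theta_u$. In round $t$, node $u$ sends a value $X_{uw}(t)\in[-1,1]$ to each neighbor $w$. The neighbor receives this value plus an independent $N(0,\sigma^2)$ variable, where $\sigma\ge1$.

The model of [1] places no constraint on the channel inputs. A constraint is needed to study the dependence on $\sigma$, since otherwise rescaling removes the noise. We assume the amplitude constraint throughout.

A transmission may be any measurable function of the sender's input, the signals it has received, and private or shared random bits. All nodes know $G$, $\sigma$ and the target accuracy. After $T$ rounds, node $v$ outputs $\hat\theta_v$. Define
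$$
\mathrm{MSE}=\max_v\ \sup_{\theta\in[0,1]^n}\mathbb E(\hat\theta_v-\bar\theta)^2 ,
$$
and let $T^*(\delta)$ be the least $T$ for which some algorithm has $\mathrm{MSE}\le\delta$.

### B. Graph topologies

The lower bounds hold for all graphs. The algorithm uses the following structure.

**Definition.** A graph is *$\kappa$-cellular* if its nodes can be partitioned into cliques, called cells, with two properties:

1. Every cell has at least $\Delta/\kappa$ nodes.
2. Call two cells adjacent if all edges between them are present. The resulting graph on cells is connected and has diameter at most $\kappa D$.

Graphs of bounded degree, including cycles and grids, are $O(1)$-cellular with singleton cells. The complete graph is a single cell.

Consider also the random geometric graph on $n$ uniform points in the unit square, with connection radius $C\sqrt{\log n/n}\le r\le\sqrt2$. Divide the square into equal squares of side $1/\lceil\sqrt5/r\rceil$. Points in the same square, or in squares sharing a side, are neighbors. By the Chernoff bound, with high probability every square contains $\Theta(nr^2)$ points. The graph is then $O(1)$-cellular, with $\Delta=\Theta(nr^2)$ and $D=\Theta(1/r)$.

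## III. Algorithm and its properties

### A. Theoretical guarantees

Write $\beta=\log(1/\delta)$ and define
$$
\Phi(\delta)=D+\sigma^2\left[\frac D\Delta+\min\left\{\frac1{n\Delta\delta},\ \sqrt{\frac\beta\Delta}+\frac\beta\Delta\right\}\right].
\tag{1}
$$

**Theorem 1.** *In the model of Section II, let $\sigma\ge1$ and $0<\delta\le1/32$.*

*(a) On every connected graph, $T^*(\delta)\ge c\,\Phi(\delta)/\log^2n$.*

*(b) On every $\kappa$-cellular graph, $T^*(\delta)\le C_\kappa\,\Phi(\delta)\log^Cn$, where $C_\kappa$ depends only on $\kappa$. The algorithm is deterministic and uses no noiseless messages.*

**Remarks.** On the complete graph the theorem gives four regimes.

| Accuracy | $T^*(\delta)$, up to powers of $\log n$ |
|---|---|
| $1/n\le\delta\le1/32$ | $1+\sigma^2/n$ |
| $n^{-3/2}\le\delta\le1/n$ | $1+\sigma^2/(n^2\delta)$ |
| $e^{-n}\le\delta\le n^{-3/2}$ | $1+\sigma^2\sqrt{\log(1/\delta)/n}$ |
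| $\delta\le e^{-n}$ | $\sigma^2\log(1/\delta)/n$ |

The cut-set bound here has order $\sigma^2\log(1/\delta)/n$. It gives the correct order in the first and last rows, but not in general in the two between them. For example, take $\sigma^2=n$, so that the links at a node have total capacity of order one. The statistical accuracy $\delta=1/n$ is reached in polylogarithmic time, whereas $\delta=n^{-3/2}$ takes $\widetilde\Theta(\sqrt n)$ rounds.

For the sparse graphs treated in [1], formula (1) reduces to $\widetilde\Theta(\sigma^2(D+\log(1/\delta)))$, as one expects from coding each link separately. The new behavior occurs at large degree and large noise.

### B. Optimality of the results

The terms $D$ and $\sigma^2D/\Delta$ in (1) follow from known arguments. The remaining terms come from the next theorem, which is the main technical result.

**Theorem 2.** *Consider any $T$-round algorithm in the model of Section II, and put $\rho=T/\sigma^2$. Fix any node $o$. Each of the following bounds holds for some input in $\{0,1\}^n$.*

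*(a) For every $\rho$,*
$$
\mathbb E(\hat\theta_o-\bar\theta)^2\ \ge\ \frac c{n^2}\exp\big(-C\Delta\min\{\rho^2,\rho\}\big).
$$

*(b) If $\rho(\Delta\rho+\log n)\le c$, then*
$$
\mathbb E(\hat\theta_o-\bar\theta)^2\ \ge\ \frac c{n(\Delta\rho+\log n)}.
$$

The argument for part (a) applies to other functions as well.

**Corollary 3.** *Let $f$ be a nonconstant symmetric Boolean function of $n$ bits, one at each node. Require every node to output $f$ with error probability at most $1/3$ on every input. In the model of Section II, every connected graph needs at least*
$$
c\left(D+\frac{\sigma^2D}\Delta+\frac{\sigma^2}{\sqrt\Delta}\right)
$$
*rounds. On $O(1)$-cellular graphs this bound is attained up to a power of $\log n$.*

For instance, OR on the complete graph with $\sigma^2=n$ needs $\Omega(\sqrt n)$ rounds. Replace each link by an erasure link that delivers a bit with probability $1/n$, which has the same capacity up to a constant. Flooding then computes OR in $O(\log n)$ rounds. Thus link capacities do not determine computation time, even up to a subpolynomial factor.

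The lower bounds also apply to binary symmetric channels with crossover probability $\frac12-\Theta(1/\sigma)$. Such a channel is obtained by taking the sign of the output of a Gaussian link.

### C. Description of algorithm

The *inner phase* computes a sum within each cell and makes it known to all members of the cell. The *outer phase* adds these sums across cells. The inner phase has an analog and a digital version, corresponding to the two terms of the minimum in (1).

Throughout, $\Lambda$ is a large constant multiple of $\log n$, and $m$ is the size of the cell under consideration. Transmissions are clipped to $[-1,1]$, and final outputs to $[0,1]$.

#### 1) Outer phase

Suppose each cell has a list of $N$ numbers of $O(\log n)$ bits each, known to all its members. To pass one bit to a node in an adjacent cell, the members send it as $\pm1$ in a total of $\lceil\Lambda\sigma^2\rceil$ channel uses. The receiver takes the sign of the sum. The channel uses for all the bits are spread evenly over the $m$ links into that receiver.

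Split the list into packets of $\lceil\Delta/\sigma^2\rceil$ numbers. Pipeline the packets up a breadth-first tree of cells, adding coordinatewise. Then pipeline the totals back down.

#### 2) Inner phase, analog version

Put $s^2=\min\{1/\Lambda,\ n\delta/8\}$ and $t=\lceil\kappa\sigma^2/(\Delta s^2)\rceil$. In an *averaging step*, every node sends its current value $x_u$ to all its cellmates for $t$ rounds. Node $v$ thereby obtains
$$
y_v=\bar x+\xi_v .
$$
Here $\bar x$ is the cell mean, and the $\xi_v$ are independent centered Gaussians of variance at most $s^2$.

Each cell has a leader, which can *announce* a bit as follows. Let $i=\lceil\log_2\sqrt m\rceil$. The leader sends the bit as $\pm1$ for $t$ rounds. Each node averages what it receives and multiplies by $2^{-i-1}$; the leader uses the bit itself. The cell then performs $i$ averaging steps with the update $x_v\leftarrow2y_v$, and each node takes the sign of its value. Related amplification schemes appear in [17], [28].

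To estimate the cell mean, start from $x_v=\theta_v$. For $j=0,\dots,j_*-1$, where $j_*=2\lceil\log_2n\rceil+2$, do the following.

1. Perform an averaging step.
2. The leader rounds its value of $y$ to the nearest multiple $d_j$ of $1/4$ in $[-5/4,5/4]$, and announces $d_j$ using four bits.
3. Every node sets $x_v\leftarrow2(y_v-d_j)$.

The cell passes the single number $m\sum_j2^{-j}d_j$ to the outer phase. Every node divides the final total by $n$.

#### 3) Inner phase, digital version

The basic operation is an *exchange*. In it, disjoint sender–receiver pairs in a cell each transfer $N'$ bits. It combines two-hop routing [22] with forwarding through many weak relays, as in the diamond network [23].

Put $\lambda=\min\{1,\sqrt{N'/m}\}$. In one *trial*, the sender repeats a bit to a relay for $\lceil\lambda\sigma^2\rceil$ rounds. The relay takes the sign of the sum and repeats that sign to the receiver for equally long. The receiver again takes a sign. Each bit is decoded by a majority of $\lceil\Lambda/\lambda^2\rceil$ trials. The trials of each pair are spread evenly over all $m$ possible relays, and a hop from a node to itself is skipped. All first hops precede all second hops.

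Let $N=4(\lceil\log_2(1/\delta)\rceil+2)$, and choose a prime $p\in(16n,32n]$. Fix a linear code over $\mathbb F_p$ with length $N$, dimension $N/4$ and distance greater than $N/2$. One exists by the Gilbert–Varshamov argument, since $p^{N/4}2^Np^{N/2}<p^N$.

Each node encodes the vector of the first $N/4$ binary digits of its input. Using $O(\log n)$ exchanges, a cell adds its codewords along a binary tree and returns the sum to all members. The outer phase adds the cell sums over $\mathbb F_p$. Each node decodes only at the end, and reads off the sum of the digits in each position. The use of a linear code to protect a sum goes back to Körner and Marton [24].

## IV. Proof of Theorem 2

We construct a public record, called the board, that determines the output of $o$. We then estimate how its law changes when one input changes, and when two change.

### A. Setting up the proof

Condition on all random bits used by the algorithm. The estimates below are uniform in these bits, and the input distributions do not depend on them. We may therefore treat the algorithm as deterministic.

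Rescale all signals by $\sqrt2/\sigma$. The noise in each channel use is then a sum of two independent standard Gaussians. Transmissions have magnitude at most $\alpha=\sqrt2/\sigma$, so $T\alpha^2=2\rho$.

Let $S\not\ni o$ be the set of nodes with input 1, and call these nodes *active*. All other inputs are 0. Let $W$ be the set of inactive nodes other than $o$. Write $X^i_w(t;y)$ for the vector that $w$ transmits in round $t$ when its input is $i$ and its earlier received signals are $y$.

**The board.** Each round $t$ is simulated in three steps. Two of them use conditional laws from the *reference system* $S=\varnothing$. These laws are defined inductively in $t$. Gaussian densities are positive, so Bayes' formula defines them for every history of the board.

1. Every node $w$ posts a vector $B_w(t)=(B_{wv}(t))_v$, indexed by its neighbors. An inactive node posts its transmission $X^0_w(t;\cdot)$ plus a fresh standard Gaussian vector. An active node posts a fresh sample from the reference law of $B_w(t)$ given the earlier board.

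2. For every $w\ne o$, draw a fresh sample $\widehat X_w(t)$ from the reference law of its transmission, given the earlier board and $B_w(t)$. Post
$$
b_w(t)=X^1_w\Big(t;\big(B_{vw}(t')+J_{vw}(t')\big)_{v,\ t'<t}\Big)-\widehat X_w(t),
$$
where the variables $J$ were posted in step 3 of earlier rounds.

3. On each link $u\to w$, node $w$ receives $B_{uw}(t)+H_{uw}(t)$, where
$$
H_{uw}(t)=\mathbf 1\{u\in S\}\,b_{uw}(t)+Z_{uw}(t)
$$
and $Z_{uw}(t)$ is a fresh standard Gaussian. If $w\in S+o$, post $J_{uw}(t)=H_{uw}(t)$. If $w\in W$, post an independent standard Gaussian $J_{uw}(t)$ instead.

Let $\Pi$ be the complete board and $P_S$ its law. We write $\mathbb E_S$ for expectation in the simulated system.

The simulation is exact. This is immediate for transmissions of inactive nodes. For an active node $w$, the pair $(\widehat X_w(t),B_w(t))$ has its reference conditional law, even given the entire past. Hence $B_w(t)-\widehat X_w(t)$ is a fresh standard Gaussian vector. Moreover, $B+J$ on the links into $w$ is what $w$ actually received. So $B_w(t)+b_w(t)$ is its correct transmission plus standard Gaussian noise, and step 3 adds the other half of the noise.

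The received signals thus have the same joint law as in the real network. In addition, $\hat\theta_o$ is a function of $\Pi$, and
$$
|b_{uw}(t)|\le2\alpha,\qquad\sum_tb_{uw}(t)^2\le8\rho .
\tag{2}
$$

**The likelihood.** Write $H_w,Z_w,J_w$ for the arrays on the links into $w$, and $\gamma$ for standard Gaussian measure on such arrays. For an array $h=(h_u(t))$, define
$$
L_{uw}(h)=\exp\sum_t\Big(b_{uw}(t)h_u(t)-\tfrac12b_{uw}(t)^2\Big).
$$
Set $L_{uw}\equiv1$ if $u$ and $w$ are not neighbors. Abbreviate $L_{uw}=L_{uw}(H_w)$ and $\widetilde L_{uw}=L_{uw}(J_w)$. The second quantity is a function of the board.

Let $K_w(h)$ be the product over $t$ of the Gaussian densities of $B_w(t)$ when $w$ is inactive and $H_w=h$. Define
$$
F_w(S)=\frac{\int K_w(h)\prod_{u\in S}L_{uw}(h)\,\gamma(dh)}{\int K_w(h)\,\gamma(dh)} .
$$
Multiply the conditional densities in steps 1–3 over all rounds. The factors are as follows.

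- A node $w\in W$ contributes $K_w(h)\prod_{u\in S}L_{uw}(h)\,\gamma(dh)$. No other factor involves $H_w$.
- The posts $B_w$ of an active node contribute $\int K_w\,d\gamma$, because its reference predictive densities telescope.
- For $w\in S+o$, the array $J_w$ has density $\prod_{u\in S}\widetilde L_{uw}$ relative to $\gamma$.
- All other factors are functions of the board and do not depend on $S$.

Consequently, the arrays $(H_w)_{w\in W}$ are independent given $\Pi$, and
$$
\frac{dP_S}{dP_\varnothing}=\prod_{w\in W}F_w(S)\ \prod_{w\in S+o}\ \prod_{u\in S}\widetilde L_{uw}.
\tag{3}
$$

For $u,w\in W$, put
$$
\ell_{uw}=\frac{F_w(S+u)}{F_w(S)}=\mathbb E_S[L_{uw}\mid\Pi].
$$
Equation (3) gives
$$
r_u:=\frac{dP_{S+u}}{dP_S}
=\frac{\widetilde L_{uo}}{F_u(S)}\ \prod_{w\in W}\ell_{uw}\ \prod_{v\in S}\widetilde L_{uv}\widetilde L_{vu}.
\tag{4}
$$
The definition of $F_u$ also gives
$$
\frac1{F_u(S)}=\mathbb E_S\Big[\prod_{v\in S}L_{vu}^{-1}\ \Big|\ \Pi\Big].
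\tag{5}
$$

### B. Main steps

The first lemma controls the effect of changing one input.

**Lemma 4.** *If $\rho\le1$, then for every $S$,*
$$
\sum_{u\in W}\mathrm{KL}(P_S\,\|\,P_{S+u})\le Cn\Delta\rho^2+4\Delta\rho+12\Delta\rho|S| .
$$

*Proof of Theorem 2(a).* Suppose first that $\rho\le1$. Compare $S=\varnothing$ with $S=\{u\}$ for a uniformly random $u\ne o$. By Lemma 4 and convexity, the relative entropy between the two laws of $\hat\theta_o$ is at most $C\Delta\rho^2+4$.

If $\rho>1$, the chain rule in the original network bounds this relative entropy by $2\Delta\rho$. Indeed, given the past, only the links leaving $u$ have different conditional laws.

The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ [27, Lemma 2.6]. The two means differ by $1/n$. The mean-squared error is therefore at least $e^{-\mathrm{KL}}/(16n^2)$ on some input. $\square$

For part (b), put
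$$
k=\Delta\rho+\log n+3,\qquad q=1/k .
$$
By assumption, $\rho k$ is at most a small constant of our choice. Make each node other than $o$ active independently with probability $q$. Let $\pi(S,\Pi)$ be the joint density relative to counting measure and $P_\varnothing$. Unsubscripted expectations now include the choice of $S$. Define
$$
a_u=\sqrt{\frac{\pi(S+u,\Pi)}{\pi(S,\Pi)}}=\sqrt{\frac{q\,r_u}{1-q}}\qquad(u\in W),
$$
$$
\Psi=\sum_{u\in S}\sqrt{\frac{\pi(S\setminus\{u\},\Pi)}{\pi(S,\Pi)}}-\sum_{u\in W}a_u .
$$
The second lemma controls the interaction between two changes.

**Lemma 5.** *If $\rho k$ is at most a sufficiently small constant, then $\mathbb E\Psi^2\le Cn$.*

*Proof of Theorem 2(b).* In the sum $\sum_S\pi(S,\Pi)\Psi$, each pair $(S,S+u)$ contributes $\sqrt{\pi(S,\Pi)\pi(S+u,\Pi)}$ once with each sign. Hence
$$
\mathbb E[\Psi\mid\Pi]=0,\qquad\mathbb E\big[\Psi\,|S|\big]=\mathbb E\sum_{u\in W}a_u .
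$$
Lemma 4 and $\Delta\rho q\le1$ show that $\mathbb E\sum_{u\in W}\mathrm{KL}(P_S\|P_{S+u})\le Cn$. Also $\mathbb E|W|\ge n/3$. Jensen's inequality gives
$$
\mathbb E_S\sqrt{r_u}\ge\exp\big(-\tfrac12\mathrm{KL}(P_S\|P_{S+u})\big).
$$
Applying it again, now over the pairs $(S,u)$, gives $\mathbb E\sum_{u\in W}a_u\ge cn\sqrt q$.

By Cauchy–Schwarz and Lemma 5,
$$
\mathbb E\big(|S|-n\hat\theta_o\big)^2\ \ge\ \frac{\big(\mathbb E[\Psi\,|S|]\big)^2}{\mathbb E\Psi^2}\ \ge\ cnq .
$$
Dividing by $n^2$ proves the claim. $\square$

### C. Proof of Lemma 4

We first show that the board reveals little about the noise entering a node. Fix $S$ and $w\in W$. Let $f_w$ be the conditional density of $Z_w$ given $\Pi$, relative to $\gamma$. We claim that
$$
\mathbb E_S\int f_w\log f_w\,d\gamma\le\Delta\rho,
\qquad
\mathbb E_S\int f_w^{3/2}\,d\gamma\le e^{\Delta\rho}.
\tag{6}
$$

Consider a modified system in which $w$ posts pure noise in step 1, with all other rules unchanged. There $Z_w$ has law $\gamma$ and is independent of $\Pi$. The likelihood ratio of the original system to the modified one is
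$$
\Gamma=\exp\sum_t\Big(\langle X^0_w(t),B_w(t)\rangle-\tfrac12|X^0_w(t)|^2\Big),
$$
which is a function of $(Z_w,\Pi)$. Let $\bar\Gamma$ be its integral over $Z_w$ with respect to $\gamma$. Then $\bar\Gamma$ is the likelihood ratio of the board, and $f_w(Z_w)=\Gamma/\bar\Gamma$.

Since $\sum_t|X_w^0(t)|^2\le2\Delta\rho$,
$$
\mathbb E_S\log\Gamma\le\Delta\rho,\qquad\mathbb E_S\Gamma\le e^{2\Delta\rho}.
$$
Since $\bar\Gamma$ is a likelihood ratio,
$$
\mathbb E_S\log\bar\Gamma\ge0,\qquad\mathbb E_S\bar\Gamma^{-1}=1 .
$$
The first bound in (6) follows by subtraction. The second follows by applying Cauchy–Schwarz to $\mathbb E_S(\Gamma/\bar\Gamma)^{1/2}$.

A probability measure with mean $\mu$ has relative entropy at least $|\mu|^2/2$ with respect to $\gamma$. Therefore
$$
\sum_u\mathbb E_S\big|\mathbb E_S[Z_{uw}\mid\Pi]\big|^2\le2\Delta\rho .
\tag{7}
$$

Now let $u\in W$ be a neighbor of $w$. Put $L=L_{uw}$ and $M=\sum_tb_{uw}(t)Z_{uw}(t)$. Each $Z_{uw}(t)$ is drawn after $b_{uw}(t)$. By (2), it follows that
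$$
\mathbb E_SL=1,\qquad\mathbb E_Se^{zM}\le e^{4\rho z^2}\ \ (z\in\mathbb R),\qquad|\log L-M|\le4\rho .
$$
For $\rho\le1$, Taylor's formula then gives
$$
\mathbb E_S(L-1-M)^2+\mathbb E_S\frac{(L-1)^4}L\le C\rho^2 .
$$
For all $y>0$,
$$
y-1-\log y\le\frac{(y-1)^2}y\le2(y-1)^2+\frac{4(y-1)^4}y ,
$$
and $(y-1)^4/y$ is convex. Apply this with $y=\ell_{uw}$, which has mean one. Conditional Jensen's inequality yields
$$
\mathbb E_S[-\log\ell_{uw}]
\le4\,\mathbb E_S\big(\mathbb E_S[M\mid\Pi]\big)^2+C\rho^2
\le32\rho\,\mathbb E_S\big|\mathbb E_S[Z_{uw}\mid\Pi]\big|^2+C\rho^2 .
$$
The last step uses (2) and the fact that $b$ is on the board. Summing over $u$ and $w$ and using (7), we obtain
$$
\sum_{u,w\in W}\mathbb E_S[-\log\ell_{uw}]\le Cn\Delta\rho^2 .
\tag{8}
$$

It remains to treat the other factors in (4). Under $P_S$, each factor $\widetilde L$ there is evaluated at unshifted Gaussians. It contributes at most $4\rho$ to $\mathbb E_S[-\log r_u]$ if the corresponding edge exists, and zero otherwise. By (5) and Jensen's inequality,
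$$
\mathbb E_S\log F_u(S)\le\sum_{v\in S}\mathbb E_S\log L_{vu},
$$
which is at most $4\rho$ for each active neighbor of $u$. Summed over $u$, these contributions are at most $4\Delta\rho+12\Delta\rho|S|$. Together with (8), this proves the lemma. $\square$

### D. Proof of Lemma 5

**Step 1: an identity for the second moment.** For distinct $u,v\in W$, let
$$
R_{uv}=\frac{\pi(S+u+v,\Pi)\,\pi(S,\Pi)}{\pi(S+u,\Pi)\,\pi(S+v,\Pi)} .
$$
The variable $\Psi$ has one summand for each node other than $o$, and each summand has second moment one. For a cross term, fix the board and all inputs except those of $u$ and $v$. Write $\pi_{00},\pi_{01},\pi_{10},\pi_{11}$ for the four densities. Their total contribution is $2\sqrt{\pi_{10}\pi_{01}}-2\sqrt{\pi_{00}\pi_{11}}$. Summing over ordered pairs gives
$$
\mathbb E\Psi^2=n-1+\mathbb EQ,\qquad Q=2\sum_{u\ne v\in W}a_ua_v\big(1-\sqrt{R_{uv}}\big).
\tag{9}
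$$

For $w\in W$, define a positive semidefinite matrix indexed by $W$:
$$
A^w_{uv}=\frac{\operatorname{Cov}_S(L_{uw},L_{vw}\mid\Pi)}{\ell_{uw}\,\ell_{vw}} .
$$
By (3),
$$
R_{uv}=\frac{\widetilde L_{uv}\widetilde L_{vu}}{\ell_{uv}\,\ell_{vu}}\ \prod_{w\in W}(1+A^w_{uv}).
\tag{10}
$$

**Step 2: a typical event.** Let $\mathcal E$ be the event, determined by $(S,\Pi)$, that
$$
\int f_w^{3/2}\,d\gamma\le e^{33k}\ \text{ for all }w\in W,
\qquad
\big\|(\log\widetilde L_{uv})_{u,v\in W}\big\|\le33k .
$$
We claim that $P_S(\mathcal E^c)\le e^{-30k}$ for every $S$. By (6), Markov's inequality and $n\le e^k$, the first condition fails with probability at most $e^{-31k}$.

For the second condition, the matrix with entries $\frac12\sum_tb_{uv}(t)^2$ has norm at most $4\Delta\rho\le4k$. The remaining matrix has entries $\sum_tb_{uv}(t)J_{uv}(t)$. It is the average of the two matrices whose entries on edges are
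$$
\sum_t\Big(b_{uv}(t)J_{uv}(t)\pm\sqrt{4\alpha^2-b_{uv}(t)^2}\ J'_{uv}(t)\Big),
$$
where the $J'$ are auxiliary independent standard Gaussians. Each of these two matrices has independent $N(0,8\rho)$ entries on edges, and zeros elsewhere.

An $n\times n$ matrix of independent centered Gaussians, whose variances sum to at most $V$ in every row and column, has norm exceeding $z$ with probability at most $2ne^{-z^2/(2V)}$ [25]. Taking $V=8k$ and $z=29k$ proves the claim.

**Step 3: consequences of the typical event.** Fix $(S,\Pi)\in\mathcal E$, a node $w\in W$, and a unit vector $x\in\mathbb R^W$. Consider
$$
g=\sum_{u\in W}x_u(L_{uw}-1)
$$
as a function of $Z_w$. Under $\gamma$, the $L_{uw}$ are independent lognormal variables of mean one, and their logarithms have variance at most $8\rho$. The Hermite component of $g$ of degree $d$ therefore has $L^2(\gamma)$ norm at most $(8\rho)^{d/2}$.

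Gaussian hypercontractivity states that $\|g_d\|_z\le(z-1)^{d/2}\|g_d\|_2$ for a component $g_d$ of degree $d$ and $z\ge2$ [26]. Thus, when $\rho k$ is small,
$$
\|g\|_{2k}\le\sum_{d\ge1}(16k\rho)^{d/2}\le8\sqrt{\rho k}.
$$
Interpolating between $\int f_w\,d\gamma=1$ and $\int f_w^{3/2}\,d\gamma\le e^{33k}$ gives $\|f_w\|_{k/(k-1)}\le e^{66}$. By Hölder's inequality,
$$
\mathbb E_S[g^2\mid\Pi]\le C\rho k\le\tfrac1{16},
$$
provided $\rho k$ is small enough. Since $x$ was arbitrary, on $\mathcal E$ we have
$$
\sum_{u\in W}(\ell_{uw}-1)^2\le C\rho k,\qquad\ell_{uw}\ge\tfrac34,\qquad\|A^w\|\le\tfrac12 .
\tag{11}
$$

**Step 4: the cross terms on $\mathcal E$.** We use $2(1-\sqrt R)\le-\log R$ and treat the three kinds of factors in (10) separately.

By the definition of $\mathcal E$,
$$
\Big|\sum_{u,v}a_ua_v\log\widetilde L_{uv}\Big|\le33k|a|^2 .
$$

Next, $\ell_{uv}=1$ unless $u$ and $v$ are neighbors. By (11) and two applications of Cauchy–Schwarz,
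$$
\Big|\sum_{u,v}a_ua_v\log\ell_{uv}\Big|
\le C\sqrt{\rho k}\sum_va_v\Big(\sum_{u\sim v}a_u^2\Big)^{1/2}
\le C\sqrt{\rho k\Delta}\,|a|^2\le Ck|a|^2 .
$$

Finally, fix $w$ and write $A=A^w$. We have $-\log(1+z)\le-z+z^2$ for $|z|\le\frac12$. Because $A$ is positive semidefinite,
$$
-\sum_{u\ne v}a_ua_vA_{uv}\le\sum_ua_u^2A_{uu}.
$$
Because $A^2\preceq A$,
$$
\sum_{u\ne v}a_ua_v(A_{uv})^2\le\sum_ua_u^2(A^2)_{uu}\le\sum_ua_u^2A_{uu}.
$$

Combining these bounds gives
$$
Q\le Ck|a|^2+2\sum_{u,w\in W}a_u^2A^w_{uu}\qquad\text{on }\mathcal E .
\tag{12}
$$

**Step 5: taking expectations.** Multiplication by $a_u^2$ replaces $\pi(S,\Pi)$ by $\pi(S+u,\Pi)$. Hence, for every nonnegative function $\varphi$,
$$
\mathbb E\big[\mathbf 1\{u\in W\}\,a_u^2\,\varphi(S,\Pi)\big]\le q\max_{S\not\ni u}\mathbb E_{S+u}\,\varphi(S,\Pi).
\tag{13}
$$
In particular, $\mathbb E|a|^2\le nq$.

Let $w\in W$ be a neighbor of $u$, and put $L=L_{uw}$. Given the board, the law of $H_w$ under $S+u$ has density $L/\ell_{uw}$ relative to its law under $S$. On $\mathcal E$, therefore,
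$$
A^w_{uu}\le\frac{\mathbb E_S[(L-1)^2\mid\Pi]}{\ell_{uw}^2}
\le\frac43\,\mathbb E_{S+u}\Big[\frac{(L-1)^2}L\ \Big|\ \Pi\Big].
$$
By (2), $\mathbb E_{S+u}L\le e^{8\rho}$ and $\mathbb E_{S+u}L^{-1}=1$. So the right side has expectation at most $C\rho$ under $P_{S+u}$. For non-neighbors, $A^w_{uu}=0$. Equations (12) and (13) now give
$$
\mathbb E[Q\,\mathbf 1_{\mathcal E}]\le Cnq(k+\Delta\rho)\le Cn .
$$

Off $\mathcal E$, we use $Q\le2n|a|^2$. By (4), (5) and conditional independence, $r_u$ is the conditional expectation, given $\Pi$, of
$$
\widetilde L_{uo}\prod_{w\in W}L_{uw}\prod_{v\in S}L_{vu}^{-1}\,\widetilde L_{uv}\widetilde L_{vu}.
$$
Under $S$, this is the final value of a Gaussian exponential martingale. It involves at most $3\Delta$ distinct noise sequences, so its squared coefficients sum to at most $24\Delta\rho$. Hence $\mathbb E_Sr_u^2\le e^{24k}$. By Cauchy–Schwarz,
$$
\mathbb E_S[r_u\mathbf 1_{\mathcal E^c}]\le e^{-3k}\le n^{-3}.
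$$
Thus $\mathbb E[Q\,\mathbf 1_{\mathcal E^c}]\le2$. Substituting in (9) proves the lemma. $\square$

## V. Proofs of Theorem 1 and Corollary 3

### A. Proof of part (a) of Theorem 1

Suppose a $T$-round algorithm has $\mathrm{MSE}\le\delta$, and put $\rho=T/\sigma^2$. We first obtain the terms involving $D$ from two known facts.

- One use of a link contracts mutual information by a factor $\eta\le1-e^{-1/\sigma^2}\le\sigma^{-2}$. This is the Hellinger bound of [10, eq. (2)], extended to inputs in $[-1,1]$ by quantization.
- Retain each link use independently with probability $\eta$. The information that a node has about a source bit is at most $\log2$ times the probability that a retained, time-ordered path reaches it from the source [9, Theorem 5 and footnote 5].

One endpoint $o$ of a diametral pair has at least $n/2$ nodes at distance at least $d=\lceil D/2\rceil$. Give those nodes a common uniform bit, and give the others zero. Let $I$ be the information that $o$ has about the bit. By Pinsker's inequality, its mean-squared error is at least $(1-2I)/16$. So $I\ge1/4$.

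Counting the last $d$ link uses of a path into $o$ gives
$$
I\le\Delta^d\binom Td\sigma^{-2d}\le\Big(\frac{e\Delta\rho}d\Big)^d .
$$
It follows that
$$
T\ge D/2,\qquad\rho\ge cD/\Delta .
\tag{14}
$$

It remains to bound $\rho$ below by the minimum in (1), divided by $C\log^2n$. Fix a sufficiently large constant $C_0$.

If $\beta\ge C_0\log n$, Theorem 2(a) gives $\Delta\min\{\rho^2,\rho\}\ge c\beta$. Hence $\rho\ge c(\sqrt{\beta/\Delta}+\beta/\Delta)$.

Suppose instead that $\beta<C_0\log n$. The minimum in (1) is then at most $C\log n/\sqrt\Delta$. If the hypothesis of Theorem 2(b) fails, then $\rho\ge c/(\sqrt\Delta\log n)$, which suffices. If it holds, then $\Delta\rho+\log n\ge c/(n\delta)$. Since $\Delta\rho\ge c$ by (14), this gives $\rho\ge c/(n\Delta\delta\log n)$. $\square$

### B. Proof of part (b) of Theorem 1

Constants in running times may depend on $\kappa$.

**Outer phase.** For $\Lambda$ large, each bit is received incorrectly with probability at most $n^{-30}$. A packet crosses a tree edge in $\widetilde O(1+\sigma^2/\Delta)$ rounds, and different tree edges use different links. The pipeline has $O(D+N/\lceil\Delta/\sigma^2\rceil)$ steps. Its running time is therefore
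$$
\widetilde O\big(D+\sigma^2(D+N)/\Delta\big).
\tag{15}
$$

**Digital version.** One hop of a trial is correct with probability at least $\frac12+c\sqrt\lambda$. A trial is therefore correct with probability at least $\frac12+c\lambda$. By Hoeffding's inequality, a majority is wrong with probability at most $n^{-30}$.

Each relay serves $O(\Lambda(1+N'/m))$ trials of each pair. Different pairs use different links in each of the two hops. An exchange thus takes
$$
\widetilde O\big(1+\sigma^2(\sqrt{N'/m}+N'/m)\big)
$$
rounds, where $N'=O(N\log n)$.

Different coordinates of the codeword are processed using disjoint channel uses. The events that they suffer an error anywhere in the network are independent, and each has probability at most $2^{-8}$. The probability that at least $N/4$ coordinates are wrong is at most $2^N2^{-2N}\le\delta/4$.

Otherwise every node decodes the sum of the digit vectors. Since $p>n$, these are the true integer sums, and only the truncation error $2^{-N/4}$ remains. Hence $\mathrm{MSE}\le\delta$. By (15), the total time is
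$$
\widetilde O\Big(D+\sigma^2\big[D/\Delta+\sqrt{\beta/\Delta}+\beta/\Delta\big]\Big).
\tag{16}
$$
If $\delta<n^{-3}$, then $1/(n\Delta\delta)\ge\delta^{-1/3}\ge\beta/3$. In that case (16) is already $\widetilde O(\Phi(\delta))$.

**Analog version.** Assume $\delta\ge n^{-3}$. Consider an announcement of a bit $\epsilon\in\{-1,1\}$, first without clipping. After $l\le i$ doubling steps, each value is $2^{l-i-1}\epsilon$ plus a centered Gaussian. The variance of this Gaussian is $O(s^2)$, for the following reasons.

- The initial noise at a node has variance at most $4^{-i-1}ms^2\le s^2$.
- Each step adds noise of variance $O(s^2)$ at a node, and $O(s^2/m)$ to the cell mean.
- The squared amplification factors for the mean have sum $O(4^i)=O(m)$.

Recall that $s^2\le1/\Lambda$. Except on an event of probability at most $n^{-3}/4$, all announcements are correct and unclipped, and all $|\xi_v|\le1/8$. The update $x_v\leftarrow2(y_v-d_j)$ then stays in $[-3/4,3/4]$, so it is not clipped either.

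Let $\bar x_j$ and $\bar\xi_j$ be the cell means at iteration $j$. On this good event, $\bar x_{j+1}=2(\bar x_j+\bar\xi_j-d_j)$. Therefore
$$
\sum_{j<j_*}2^{-j}d_j-\bar x_0=\sum_{j<j_*}2^{-j}\bar\xi_j-2^{-j_*}\bar x_{j_*}.
$$
The variables $\bar\xi_j$ are averages of channel noises. They are centered, independent across iterations and cells, and of variance at most $s^2/m$. Weighting each cell by $m/n$ gives
$$
\mathrm{MSE}\le\frac{8s^2}{3n}+2\cdot4^{-j_*}+\frac1{4n^3}\le\delta .
$$
The inner phase takes $O(t\log^2n)$ rounds. Using (15) with $N=1$, the total time is
$$
\widetilde O\Big(D+\sigma^2\big[D/\Delta+1/(n\Delta\delta)\big]\Big).
$$
Taking the faster of the two versions proves part (b). $\square$

### C. Proof of Corollary 3

The function $f$ takes different values at two consecutive Hamming weights. At one of these weights, at least $(n+1)/2$ coordinates are sensitive, meaning that changing any one of them changes $f$.

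Use such an input as the reference input in Section IV. Let $X^0_w$ and $X^1_w$ describe node $w$ with its reference bit and with the opposite bit. Lemma 4 is unchanged. For each sensitive $u\ne o$, the two output laws at $o$ have total variation distance at least $1/3$, and hence relative entropy at least $2/9$.

If $\rho\le1$, average Lemma 4 with $S=\varnothing$ over the algorithm's random bits. This gives $c\le C\Delta\rho^2+8\rho$, so $\rho\ge c/\sqrt\Delta$. The same bound is trivial if $\rho>1$.

For the terms involving $D$, choose $u$ and $o$ at distance $D$. By symmetry, some input is sensitive at $u$. Make the bit of $u$ uniform and fix the others. By Fano's inequality, $o$ must acquire a constant amount of information about that bit. The path count leading to (14) then applies.

For the upper bound, apply Theorem 1(b) with $\delta=1/(12n^2)$ and round $n\hat\theta_v$ to the nearest integer. By Markov's inequality, this recovers the Hamming weight with probability at least $2/3$. $\square$

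## VI. Discussion

We have determined the time needed for averaging over amplitude-limited Gaussian links on cellular graphs, up to powers of $\log n$. On these graphs the combined capacity of many weak links is fully usable down to the statistical accuracy $\delta=1/n$. Higher accuracy is limited by the cost of describing noisy observations to other nodes, which cut-set and percolation bounds do not capture.

Several questions remain.

- The lower bounds hold on all graphs, but the digital algorithm uses the many two-hop paths inside a clique. We do not know whether the gain $\sqrt\Delta$ is attainable on graphs of large girth.
- The logarithmic factors in Theorem 1 have not been optimized.
- The lower bounds rely on a hard constraint on the transmitted signals. If only the expected power is constrained, rare strong pulses can imitate an erasure link. It would be useful to know how the optimal time interpolates between these two models, and how it changes under fading and interference.
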